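# Global coexistence of competing SIS viruses with indirect spreading pathways on a hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order interactions reward a virus for being abundant, so they are usually associated with bistability and exclusion. We show that they can have the opposite effect. We study $k$ competing susceptible-infected-susceptible (SIS) viruses that spread directly and through shared resources on a fixed directed hypergraph. The interaction functions are polynomial, the rates are virus-specific, the pairwise graph is strongly connected, and resources do not act on one another. We determine exactly when, for some open set of rates, a coexisting equilibrium is exponentially stable and attracts every solution in which all $k$ viruses are initially present. Let $r$ be the rank of the incidence matrix between the population nodes and the cycles of the pairwise graph. Such rates exist if and only if either $k\le r$, or $r\ge2$ and there is a higher-order hyperedge. Thus, already on two populations, one hyperedge can raise the number of globally coexisting viruses from two to any number. We also quantify the cost. Suppose that there is a higher-order hyperedge, that rates and equilibrium levels lie in $[1/L,L]$, and that stability survives relative errors $1/L$ in the rates. Then $k=O(\log^2L)$, and for $r\ge2$ this order is attained by locally stable equilibria.

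**Key words.** SIS model, Hypergraphs, Shared resources, Competitive exclusion, Global stability

**AMS subject classifications.** 05C65, 34D23, 37N25, 92D30, 93D09

## 1. Introduction

A basic question about competing pathogens, opinions or products is how many of them a contact structure can sustain. In the networked SIS model, a single virus above its threshold has a globally attracting endemic equilibrium [11]. Two viruses may exclude each other or coexist [14, 20]. Transmission through a medium, such as water or an online platform, leads to the SIWS model [10, 17]. In all these models a virus feels the others only through the susceptible fractions of the $n$ populations. The competitive exclusion principle [12] therefore allows at most $n$ viruses at a nondegenerate equilibrium.

Group interactions are described by hypergraphs [2, 9]. They make the force of infection superlinear, and their best-known effect is bistability. Cui, Liu, Jardón-Kojakhmetov and Cao [3] combined them with indirect pathways and with competition between two viruses. They proved that coexisting equilibria can exist. These equilibria appeared unstable in all their simulations, as in the planar model of [13], and they left the stability question open. Gracy, Anderson, Ye and Uribe [7] obtained generic convergence, tristability and further existence results for two viruses. The convergence results in [3, 7, 20] rest on monotonicity, which is lost with three or more viruses.

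Ecology offers several ways around the exclusion principle, including oscillations [1] and self-limitation through crowding [4]. Higher-order interactions between *different* species can also help [6], although the resulting coexistence may be bistable with exclusion [16]. The hyperedges of [3] act within each virus, with the sign opposite to crowding. Indeed, if the susceptible fractions are frozen at a coexisting equilibrium, then every virus that uses such a hyperedge is unstable.

The purpose of this paper is to decide how many viruses can nevertheless coexist *from all initial conditions* in which they are present. The contributions and organization are as follows.

Sections 2 and 3 introduce the model and the cycle rank $r(\mathbf H)\le n$ of a hypergraph $\mathbf H$. As in [3], the pairwise graph is strongly connected, resources do not interact directly, and each virus has its own rates.

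Section 4 proves the main result, Theorem 4.6. A globally attracting, exponentially stable equilibrium with $k$ viruses exists for an open set of rates if and only if
$$k\le r(\mathbf H),\qquad\text{or}\qquad r(\mathbf H)\ge2\ \text{ and }\ \mathbf H\text{ has a higher-order hyperedge}.$$
The order and position of that hyperedge do not matter. The rates we construct are close to the epidemic threshold, and the equilibrium prevalences are widely separated.

Section 5 shows that such fine tuning is unavoidable. When range and precision are limited by $L$, the bound $n$ is replaced by $O(\log^2L)$. For local stability and $r(\mathbf H)\ge2$, this order is sharp. Section 6 gives examples.

Several classical ideas enter the proofs: stabilization by successively smaller scales [5], quotients of powers of densities as Lyapunov functions [8], and perturbation of globally stable states [18]. Section 5 uses the conformal-mapping approach to gain margins [19] and Newman's geometric nodes [15].

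## 2. Preliminaries

A directed hypergraph $\mathbf H$ has nodes $1,\dots,N$, where $N=n+m$. The first $n\ge1$ nodes are *populations* and the other $m\ge0$ are *resources*. There are finitely many hyperedges. Following the convention of [3], a hyperedge $e$ has one *tail*, the node being influenced, and a nonempty multiset of *heads*. Let $A_{ej}$ be the multiplicity of $j$ among the heads, and put
$$|e|=\sum_jA_{ej},\qquad z^e=\prod_jz_j^{A_{ej}}.$$
The set of hyperedges with tail $i$ is $\mathcal E_i$. A hyperedge is *pairwise* if $|e|=1$ and *higher-order* otherwise. Loops and repeated heads are allowed but not required.

A *cycle* is a simple directed cycle of the pairwise graph, including loops and cycles of length two. For a cycle $Z$, let $\Phi_Z$ be the $0$–$1$ matrix of its edges, with rows indexed by tails. Then $\chi_Z=\Phi_Z\mathbf 1$ is the indicator vector of its nodes. With $\hat I=\operatorname{diag}(I_n,0_m)$, the *cycle rank* is
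$$r(\mathbf H)=\dim\operatorname{span}\{\hat I\chi_Z:\ Z\text{ is a cycle}\}\le n .$$
A *circulation* is a nonnegative matrix, supported on pairwise edges, whose row sums equal the corresponding column sums. Every circulation is a nonnegative combination of the matrices $\Phi_Z$.

For a square matrix $\Gamma$ with $\Gamma_{11}\ne0$, its *Schur complement* always means
$$\Gamma^\sharp_{\nu\mu}=\Gamma_{\nu\mu}-\Gamma_{\nu1}\Gamma_{1\mu}/\Gamma_{11},\qquad \nu,\mu\ge2 .$$

*Notation:* We write $x\gg0$ if every entry of a vector or matrix $x$ is positive. This holds vacuously for an empty matrix. The symbol $|\cdot|$ denotes the maximum norm and its operator norm, and
$$\langle f\rangle=\limsup_{t\to\infty}|f(t)|.$$
A matrix or polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts. The letter $K$ denotes positive constants that may change from line to line.

## 3. Model Set-up

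### 3.1. The multi-virus higher-order SIWS model

Let $z_i^\nu$ be the level of virus $\nu\in\{1,\dots,k\}$ at node $i$. We consider
$$\dot z_i^\nu=-\delta_i^\nu z_i^\nu+s_i\sum_{e\in\mathcal E_i}\beta_e^\nu\,(z^\nu)^e,\qquad s_i=\begin{cases}1-\sum_\mu z_i^\mu,&i\le n,\\ 1,&i>n.\end{cases}\tag{3.1}$$
For $k\le2$, this is the model of [3] with polynomial interaction functions. The following assumptions hold throughout.

**Assumption 1.** The pairwise graph is strongly connected. If $N=1$, it has a loop.

**Assumption 2.** If the tail of a hyperedge is a resource, then all its heads are populations.

Every cycle then contains a population. Moreover, $r(\mathbf H)=1$ exactly when every cycle visits all populations.

Let $\mathcal P$ be the set of rate vectors $\lambda=(\delta,\beta)$ with positive healing and decay rates, positive pairwise rates, and nonnegative higher-order rates. The domain
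$$\mathbf D=\{z\ge0:\ s_i\ge0\text{ for all }i\}$$
is positively invariant. By Assumption 2, a resource satisfies $\dot z_i^\nu\le-\delta_i^\nu z_i^\nu+\sum_e\beta_e^\nu$. Hence all rate vectors near a given one share a compact, positively invariant, absorbing subset of $\mathbf D$.

A solution in $\mathbf D$ is *positive* if $z^\nu(0)\ne0$ for every $\nu$. By Assumption 1, it satisfies $z(t)\gg0$ for $t>0$. An equilibrium is *coexisting* if $z\gg0$.

**Definition 3.1 (Global coexistence).** We say that $k$ viruses *can coexist globally on $\mathbf H$* if there is a nonempty open set of rates $\lambda\gg0$ for which (3.1) has a coexisting equilibrium that has a Hurwitz Jacobian and attracts every positive solution.

### 3.2. Linearization at a coexisting equilibrium

At a coexisting equilibrium, define
$$\theta_e^\nu=\frac{s_i\beta_e^\nu(z^\nu)^e}{\delta_i^\nu z_i^\nu}\quad(e\in\mathcal E_i),\qquad Q_{ij}^\nu=\sum_{e\in\mathcal E_i}\theta_e^\nu A_{ej},\qquad \Delta^\nu=\operatorname{diag}(\delta^\nu).$$
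Put $c_i^\nu=z_i^\nu/s_i$ for $i\le n$, and $c_i^\nu=0$ for $i>n$. The equilibrium equations say that $\theta^\nu$ is a probability vector on each $\mathcal E_i$.

**Lemma 3.2 (Normal form).** *In terms of the relative deviations $u_i^\nu$ from the equilibrium, the Jacobian is*
$$(Ju)^\nu=\Delta^\nu\Big[(Q^\nu-I)u^\nu-\sum_\mu\operatorname{diag}(c^\mu)u^\mu\Big].\tag{3.2}$$
*Conversely, any positive $\delta_i^\nu$, positive probability vectors $\theta^\nu$, positive $c_i^\nu$ for $i\le n$, and positive resource levels arise from positive rates and a coexisting equilibrium.*

*Proof.* Differentiating (3.1) gives (3.2). For the converse, set $s_i=(1+\sum_\mu c_i^\mu)^{-1}$ and $z_i^\nu=s_ic_i^\nu$ for $i\le n$, and solve the definition of $\theta_e^\nu$ for $\beta_e^\nu$. ∎

## 4. Analytical Results

### 4.1. Two obstructions

The first obstruction is the usual dimension count [12], sharpened from $n$ to $r(\mathbf H)$.

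**Proposition 4.1 (Exclusion on graphs).** *If $\mathbf H$ has no higher-order hyperedge and $k>r(\mathbf H)$, then the Jacobian at every coexisting equilibrium is singular.*

*Proof.* Each $Q^\nu$ is stochastic and irreducible. Let $\pi^\nu$ be its stationary vector. The matrix $[\pi_i^\nu Q^\nu_{ij}]$ is a circulation, so $\hat I\pi^\nu$ lies in the span of the vectors $\hat I\chi_Z$. Hence $\sum_\nu t_\nu\hat I\pi^\nu=0$ for some $t\ne0$. By (3.2), the vector with blocks $t_\nu(\Delta^\nu)^{-1}\pi^\nu$ is a left null vector of $J$. ∎

The second obstruction holds whatever the hyperedges are.

**Proposition 4.2 (Exclusion for cycle rank one).** *Let $r(\mathbf H)=1$ and $k\ge2$. Every nonempty open set of positive rates contains rates for which all viruses but at most one die out along some positive solution.*

*Proof.* Let $B^\nu$ be the matrix of pairwise rates, and put $M^\nu(s)=-\Delta^\nu+\operatorname{diag}(s)B^\nu$. Eliminating the resources gives the $n\times n$ matrix
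$$\hat B^\nu_{ij}=\Big(B_{ij}^\nu+\sum_{l>n}B_{il}^\nu B_{lj}^\nu/\delta_l^\nu\Big)\Big/\delta_i^\nu .$$
Every cycle in its graph visits all populations, so that graph is a single directed cycle. Let $R_\nu$ be the product of the nonzero entries of $\hat B^\nu$. The Perron eigenvalue of $M^\nu(s)$ then has the sign of $R_\nu\prod_is_i-1$.

Take rates in the given open set, and label the viruses so that $R_1$ is largest. If $R_1\le1$, put $\bar z=0$. Otherwise, let $\bar z$ be a positive equilibrium of virus 1 alone with its higher-order terms removed. It exists because this system is cooperative and bounded, and the solution starting at a small multiple of the Perron vector increases. In both cases the corresponding susceptible fractions satisfy $R_1\prod_i\bar s_i\le1$.

Multiply $\beta^1$ by $1+\tau$ and the other $\beta^\nu$ by $1-\tau$, with $\tau>0$ small enough to remain in the open set. For $\nu\ge2$ there is now $p^\nu\gg0$ with $M^\nu(\bar s)p^\nu\ll0$. For small $\eta,\gamma>0$, the inequalities
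$$z^1\ge\bar z,\qquad z^\nu\le\eta e^{-\gamma t}p^\nu\quad(\nu\ge2)$$
are preserved. Indeed, where $z_i^1=\bar z_i$ we have $(1+\tau)s_i\ge\bar s_i$, so $\dot z_i^1\ge0$. Where $z_i^\nu=\eta'p_i^\nu$, with $\eta'=\eta e^{-\gamma t}$, the bound $s\le\bar s$ gives
$$\dot z_i^\nu\le\eta'(M^\nu(\bar s)p^\nu)_i+K\eta'^2<-\gamma\eta'p_i^\nu .$$
Some positive solutions satisfy these inequalities at $t=0$, which proves the claim. ∎

### 4.2. A family of systems with a prescribed equilibrium

We will start with all viruses exactly at threshold and let them settle one at a time. Those that have not yet settled are kept exactly at their invasion threshold. Global attraction is maintained for the whole system at every step.

For each virus, fix a profile $p^\nu\gg0$ in $\mathbb R^N$ and a stochastic matrix $P^\nu$ that is positive exactly on the pairwise edges. Let $\pi^\nu\gg0$ be its stationary probability vector. Put $v_i^\nu=z_i^\nu/p_i^\nu$, and define
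$$h_i(v)=\sum_{e\in\mathcal E_i,\ |e|\ge2}v^e,\qquad \bar h_i(t)=\sum_{e\in\mathcal E_i,\ |e|\ge2}t^{|e|-1}.$$

A *design* is a sufficiently small vector $\psi=(a,\varepsilon)\in[0,\infty)^{k}\times[0,\infty)^k$. It defines the system
$$\dot v_i^\nu=-v_i^\nu+\frac{s_i}{s_i^*}\Big[\big(1-\varepsilon_\nu\bar h_i(a_\nu)\big)(P^\nu v^\nu)_i+\varepsilon_\nu h_i(v^\nu)\Big],\tag{4.1}$$
where $s_i^*$ is the value of $s_i$ at the point $v^\nu=a_\nu\mathbf 1$, $\nu=1,\dots,k$. This point is an equilibrium. System (4.1) is (3.1) with rates $\lambda(\psi)\in\mathcal P$ that depend smoothly on $\psi$.

For positive solutions and arbitrary $\lambda\in\mathcal P$, introduce amplitudes $y_\nu$ and shapes $q^\nu$ by
$$y_\nu=\pi^\nu\cdot v^\nu,\qquad v^\nu=y_\nu(\mathbf 1+q^\nu),\qquad \pi^\nu\cdot q^\nu=0 .$$
The shapes stay in a fixed compact set. Every term of $\dot v^\nu$ is divisible by $y_\nu$, so
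$$\dot y_\nu=y_\nu\,g_\nu(y,q,\lambda),\qquad \dot q=f(y,q,\lambda)\tag{4.2}$$
with polynomial $g$ and $f$. For every design, even when some $a_\nu$ vanish, (4.1) gives
$$g(a,0,\lambda(\psi))=0,\qquad f(a,0,\lambda(\psi))=0.\tag{4.3}$$

A design has *stage $j$* if $a_1,\dots,a_j>0$ and $a_\nu=\varepsilon_\nu=0$ for $\nu>j$. We call the first $j$ viruses *residents*. Split the variables into
$$X=(y_1,\dots,y_j,q),\qquad w=(y_{j+1},\dots,y_k),$$
and write $\dot X=F$. Let $F_X,F_w,g_X,g_w$ be the derivatives of $F$ and of $(g_\nu)_{\nu>j}$ at $(a,0,\lambda(\psi))$. The design is *good* if the following conditions hold.

- **(G1)** $F_X$ is Hurwitz.
- **(G2)** The matrix $\Gamma=\Gamma(\psi):=-(g_w-g_XF_X^{-1}F_w)$, indexed by $\nu,\mu>j$, satisfies $\Gamma\gg0$.
- **(G3)** For every $\rho>0$ there is a neighborhood of $\lambda(\psi)$ in $\mathcal P$ on which every positive solution satisfies $\langle(y-a,q)\rangle\le\rho$.

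The matrix $\Gamma$ measures competition among the nonresidents after the residents have adjusted. The next lemma is the nonlinear estimate behind the induction.

**Lemma 4.3 (A dominant virus).** *Let $\Gamma\gg0$ and $\Gamma^\sharp\gg0$, and let $\mathbf e_1$ be the first unit vector. There are $K,\omega_0>0$ such that, for every $\alpha>0$, every solution $Y\gg0$ of*
$$\dot Y_\nu=Y_\nu\big[(\Gamma(\alpha\mathbf e_1-Y))_\nu+\xi_\nu(t)\big]$$
*with continuous $\xi$ and $\langle\xi\rangle\le\omega_0\alpha$ satisfies $\langle Y-\alpha\mathbf e_1\rangle\le K\langle\xi\rangle$.*

*Proof.* Rescaling $Y$, $\xi$ and time, we may assume $\alpha=1$. Fix $\omega$ with $\langle\xi\rangle<\omega\le2\omega_0\le1$. For large $t$ we have $|\xi|\le\omega$, and $|Y|\le K$ by logistic comparison. Put
$$T=\sum_{\nu\ge2}Y_\nu,\qquad U=\sum_{\nu\ge2}Y_\nu\,Y_1^{-\Gamma_{\nu1}/\Gamma_{11}} .$$
The logarithmic derivative of the $\nu$th term of $U$ is $-\sum_{\mu\ge2}\Gamma^\sharp_{\nu\mu}Y_\mu+O(\omega)$. Hence, for some $\gamma>0$,
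$$\dot U\le U(-\gamma T+K\omega),\qquad \dot Y_1/Y_1=\Gamma_{11}(1-Y_1)+O(T+\omega).\tag{4.4}$$

Since $T\le KU$ and $T\le K$, we have $U/(1+U)\ge T/K$. Consider
$$V=Y_1-1-\log Y_1+M\log(1+U)\ge0 .$$
For a sufficiently large constant $M$, (4.4) and Young's inequality give
$$\dot V\le-\Gamma_{11}(Y_1-1)^2+K|Y_1-1|(T+\omega)-\frac{M\gamma}{K}T^2+MK\omega\le-\gamma'|Y-\mathbf e_1|^2+K'\omega$$
with constants $\gamma',K'>0$. Thus $\dot V\le-K'\omega$ outside the set $\{\gamma'|Y-\mathbf e_1|^2\le2K'\omega\}$. Eventually $V$ is at most its supremum over this set, and that supremum tends to zero with $\omega$. For small $\omega_0$ it follows that eventually $Y_1\ge1/2$.

Then $T\ge U/K$, so the first inequality in (4.4) gives $\langle U\rangle\le K\omega$ and $\langle T\rangle\le K\omega$. The second gives $\langle Y_1-1\rangle\le K\omega$. Finally let $\omega\downarrow\langle\xi\rangle$. ∎

We next reduce the full model to this Lotka–Volterra form. The error enters the per-capita growth rates, so the reduction remains valid however rare a virus becomes.

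**Lemma 4.4 (Reduction).** *Let $\psi$ be a design of stage $j$ satisfying (G1). There are $\rho,K>0$ with the following property. Take any design $\psi'=(a',\varepsilon')$, any $\lambda\in\mathcal P$, and a positive solution for $\lambda$. Put*
$$\eta=|\psi'-\psi|,\qquad\omega=|\lambda-\lambda(\psi')|,\qquad d=\langle(y-a',q)\rangle .$$
*If $\eta,\omega,d\le\rho$, then there are positive functions $Y_\nu$, $\nu>j$, such that*
$$\dot Y_\nu=Y_\nu\Big[\sum_{\mu>j}\Gamma_{\nu\mu}(\psi)\,(a'_\mu-Y_\mu)+\xi_\nu(t)\Big],\tag{4.5}$$
$$\langle\xi\rangle\le K\big((\eta+d)d+\omega\big),\qquad d\le K\Big(\sum_{\nu>j}\langle Y_\nu-a'_\nu\rangle+\omega\Big).\tag{4.6}$$

*Proof.* Let $\tilde X,\tilde w$ be the deviations of $X,w$ from their values at $(a',0)$, and put $E=(\eta+d)d+\omega$. By (4.3) for $\psi'$ and Taylor's formula,
$$\dot{\tilde X}=F_X\tilde X+F_w\tilde w+R_1,\qquad (g_\nu)_{\nu>j}=g_X\tilde X+g_w\tilde w+R_2,$$
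where the derivatives are those at $\psi$, and $\langle R_1\rangle,\langle R_2\rangle\le KE$. Define
$$Y_\nu=y_\nu\exp\big(-(g_XF_X^{-1}\tilde X)_\nu\big).$$
Then
$$\dot Y_\nu/Y_\nu=\big(-\Gamma\tilde w+R_2-g_XF_X^{-1}R_1\big)_\nu .$$
For $\nu>j$ we have $\langle y_\nu\rangle\le\eta+d$, so $\langle Y_\nu-y_\nu\rangle\le KE$. This proves (4.5) and the first bound in (4.6).

Since $F_X$ is Hurwitz, $\langle\tilde X\rangle\le K(\langle\tilde w\rangle+E)$. Therefore $d\le K(\sum_{\nu>j}\langle Y_\nu-a'_\nu\rangle+E)$. For small $\rho$, the term $(\eta+d)d$ can be absorbed into the left-hand side. ∎

**Lemma 4.5 (Good designs).**

1. *The design $\psi=0$ is good.*
2. *Every design of stage $j$ sufficiently close to a good design of stage $j$ is good.*
3. *Let $\psi$ be good of stage $j<k$, with $\Gamma(\psi)^\sharp\gg0$. Let $\psi_\alpha$ be obtained from $\psi$ by setting $a_{j+1}=\alpha$. Then $\psi_\alpha$ is good of stage $j+1$ for small $\alpha>0$, and $\Gamma(\psi_\alpha)\to\Gamma(\psi)^\sharp$ as $\alpha\to0$.*

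*Proof.* (1) Here $F_X$ consists of the blocks $P^\nu-I$ restricted to $(\pi^\nu)^\perp$. These are Hurwitz by the Perron–Frobenius theorem. Also $\Gamma_{\nu\mu}=\pi^\nu\cdot\hat Ip^\mu>0$. For the rates $\lambda(0)$,
$$\dot y_\nu=-\sum_i\pi_i^\nu(1-s_i)(P^\nu v^\nu)_i .$$
Thus $\sum_\nu y_\nu$ decreases strictly along every nonzero solution, and the healthy state is globally asymptotically stable.

Given $\rho>0$, choose $T$ so that all solutions from the common compact absorbing set satisfy $|v|\le\rho/2$ on $[T,2T]$. For nearby rates they satisfy $|v|\le\rho$ on this interval. Positive invariance then gives $\langle v\rangle\le\rho$. Finally, the shapes are bounded, so
$$\dot q^\nu=(P^\nu-I)q^\nu+O\big(|v|+|\lambda-\lambda(0)|\big).$$
Hence $\langle q\rangle$ is also small, which proves (G3).

(2) Conditions (G1) and (G2) are open. Apply Lemma 4.4 with $\psi$ good and $\psi'$ of the same stage. Since $a'_\nu=0$ for $\nu>j$ and $\Gamma\gg0$, logistic comparison in (4.5) gives $\langle Y\rangle\le K\langle\xi\rangle$. After decreasing $\rho$, (4.6) yields
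$$\eta,\omega,d\le\rho\quad\Longrightarrow\quad d\le K\omega.\tag{4.7}$$
By (G3) for $\psi$, every positive solution has $d\le\rho$ once $\eta$ and $\omega$ are small. Thus (4.7) proves (G3) for $\psi'$.

(3) At $\psi_\alpha$, the Jacobian in the variables $(X,y_{j+1})$ is
$$\begin{bmatrix}\partial_XF&\partial_{y_{j+1}}F\\ \alpha\,\partial_Xg_{j+1}&\alpha\,\partial_{y_{j+1}}g_{j+1}\end{bmatrix}.$$
All its eigenvalues but one tend to those of $F_X$. Taking determinants shows that the remaining eigenvalue is $-\alpha(\Gamma_{j+1,j+1}(\psi)+o(1))$. This proves (G1). Eliminating first $X$ and then $y_{j+1}$ shows that $\Gamma(\psi_\alpha)\to\Gamma(\psi)^\sharp$, since the row factor $\alpha$ cancels. This proves (G2).

For (G3), apply Lemma 4.4 with $\psi'=\psi_\alpha$ and $\omega\le\alpha^2$. We have $|\lambda-\lambda(\psi)|\le K\alpha$. Hence (G3) and (4.7), both applied to $\psi$ itself, give $\langle(y-a,q)\rangle\le K\alpha$ for every positive solution. Thus $d\le K\alpha$, and
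$$\langle\xi\rangle\le K(\alpha d+\omega)\le K\alpha^2 .$$
For small $\alpha$, Lemma 4.3 therefore applies to (4.5). Together with (4.6), it gives $d\le K(\alpha d+\omega)$. The constants do not depend on $\alpha$, so $d\le K\omega$ for small $\alpha$. ∎

### 4.3. The classification

On a graph, each use of Lemma 4.5(3) consumes one unit of rank, and the process must stop. The key observation is that an arbitrarily weak higher-order rate restores this unit, with a sign that can be predicted.

**Theorem 4.6 (Global coexistence).** *Let Assumptions 1–2 hold. Then $k$ viruses can coexist globally on $\mathbf H$ if and only if at least one of the following holds:*

- *(a) $k\le r(\mathbf H)$;*
- *(b) $r(\mathbf H)\ge2$ and $\mathbf H$ has a higher-order hyperedge.*

*Proof.* Necessity follows from Propositions 4.1 and 4.2.

For sufficiency, it is enough to find a good design of stage $k$. Its equilibrium is coexisting and has a Hurwitz Jacobian. For nearby rates this equilibrium persists, and a quadratic Lyapunov function shows that its basin contains a fixed ball. By (G3), every positive solution enters that ball. Finally, every neighborhood in $\mathcal P$ contains a nonempty open set of positive rates.

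*Case (a).* Let $\Phi_0$ be the sum of all cycle matrices. It is a circulation that is positive on every pairwise edge. Normalizing the rows of any such circulation $\Phi$ gives an admissible stochastic matrix, with stationary vector proportional to $\Phi\mathbf 1$.

Choose cycles $Z_1,\dots,Z_k$ with independent vectors $\hat I\chi_{Z_\nu}$. Obtain $P^\nu$ from $\Phi_0+M\Phi_{Z_\nu}$, with $M$ so large that the $\hat I\pi^\nu$ are independent. For small $\tau>0$, we can then choose $p^\mu$ near $\mathbf 1$ such that
$$\Gamma_{\nu\mu}(0)=\pi^\nu\cdot\hat Ip^\mu=(\pi^\nu\cdot\hat I\mathbf 1)\big(1+\tau\min(\nu,\mu)\big).$$
Up to positive row factors, the $j$th iterated Schur complement has entries $\tau(\min(\nu,\mu)-j)>0$ for $\nu,\mu>j$. Positivity of all iterated Schur complements is an open condition. We may therefore apply Lemma 4.5(3) $k$ times.

*Case (b), step 1: choice of the viruses.* Since $r(\mathbf H)\ge2$, some cycle $Z$ misses a population. Put $\chi=\chi_Z$ and $\varphi=\Phi_0\mathbf 1$. Obtain $P^\nu$ from $\Phi_0+\nu\Phi_Z$, so that
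$$m_\nu\pi^\nu=\varphi+\nu\chi$$
with normalizing constants $m_\nu>0$. Choose
$$p^\mu=\mathbf 1+b_\mu\chi,\qquad b_\mu=(-1/2)^\mu .$$
The profiles alternate, in the sense that
$$(-1)^{j+1}(b_\mu-b_j)>0\qquad(\mu>j\ge1).\tag{4.8}$$

*Step 2: the structure of $\Gamma$.* Consider a design of stage $j$ satisfying (G1). For a resident $\nu$, the matrix of Section 3.2 is
$$Q^\nu=P^\nu+\varepsilon_\nu R^\nu,\qquad R^\nu=Dh(a_\nu\mathbf 1)-\operatorname{diag}(\bar h(a_\nu))P^\nu .$$
We have $(R^\nu\mathbf 1)_i=\sum_{e\in\mathcal E_i}(|e|-1)a_\nu^{|e|-1}$. Since a higher-order hyperedge exists,
$$\pi^\nu\cdot R^\nu\mathbf 1>0.\tag{4.9}$$

Given $p\in\mathbb R^N$, consider the linear equations for the static response $x^1,\dots,x^j\in\mathbb R^N$ of the residents to an additional infection profile $p$:
$$(Q^\nu-I)x^\nu=a_\nu\sigma\quad(\nu\le j),\qquad \sigma=\hat I\operatorname{diag}(s^*)^{-1}\Big(p+\sum_{\nu\le j}\operatorname{diag}(p^\nu)x^\nu\Big).\tag{4.10}$$
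The matrix $F_X$ is block triangular, and one diagonal block is similar to the Jacobian of the resident system. So (4.10) has a unique solution. Write it as $\sigma=\mathcal Gp$.

For $\nu>j$, the linearization of $g_\nu$ is $-\pi^\nu\cdot\sigma$, by (4.1). Hence
$$\Gamma_{\nu\mu}=\pi^\nu\cdot\mathcal Gp^\mu\qquad(\nu,\mu>j).$$
We use this formula to define $\Gamma_{\nu\mu}$ for resident indices as well. The quantity $m_\nu\Gamma_{\nu\mu}$ is affine in $\nu$ and affine in $b_\mu$. Consequently there is a single number $D=D(\psi)$ such that
$$m_\nu m_{\nu'}\big(\Gamma_{\nu\mu}\Gamma_{\nu'\mu'}-\Gamma_{\nu\mu'}\Gamma_{\nu'\mu}\big)=D\,(\nu'-\nu)(b_{\mu'}-b_\mu).\tag{4.11}$$
At stage $0$ we have $\mathcal G=\hat I$, and
$$D=(\chi\cdot\hat I\mathbf 1)\,\big(\varphi\cdot\hat I(\mathbf 1-\chi)\big)>0,$$
because $Z$ contains one population and misses another.

*Step 3: induction.* Suppose that $1\le j\le k$ and that we have a good design of stage $j-1$ with $(-1)^{j-1}D>0$. By (4.8) and (4.11),
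$$\Gamma_{jj}\Gamma_{\nu\mu}-\Gamma_{j\mu}\Gamma_{\nu j}>0\qquad(\nu,\mu>j).$$
Thus $\Gamma^\sharp\gg0$, and Lemma 4.5(3) gives a good design of stage $j$ with $\varepsilon_j=0$. If $j=k$, we are done.

Otherwise, raise $\varepsilon_j$ slightly and keep all other design parameters fixed. By Lemma 4.5(2), the design remains good. Multiplying the $j$th equation of (4.10) by $\pi^j$ gives
$$a_j\,\pi^j\cdot\sigma=\varepsilon_j\,\pi^j\cdot R^jx^j.\tag{4.12}$$
In particular, $\Gamma_{j,j+1}=O(\varepsilon_j)$.

Now take $p=p^j$. For $\varepsilon_j=0$, the solution of (4.10) is $x^j=-\mathbf 1$, with $\sigma=0$ and all other $x^\nu=0$. Hence $\Gamma_{j+1,j}=O(\varepsilon_j)$, and (4.12) gives
$$\Gamma_{jj}=-\frac{\varepsilon_j}{a_j}\,\pi^j\cdot R^j\mathbf 1+O(\varepsilon_j^2).$$
By (G2), $\Gamma_{j+1,j+1}$ has a positive limit as $\varepsilon_j\to0$. Using (4.9), we obtain
$$\Gamma_{jj}\Gamma_{j+1,j+1}-\Gamma_{j,j+1}\Gamma_{j+1,j}<0$$
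for small $\varepsilon_j>0$. By (4.11), $D(b_{j+1}-b_j)<0$. By (4.8), this means $(-1)^jD>0$, which completes the induction. ∎

**Remark 1.** The parameters are chosen in the order $a_1,\varepsilon_1,a_2,\varepsilon_2,\dots$, each sufficiently small in terms of its predecessors. In particular, the higher-order rates can be as small as desired. No separation of healing rates is needed, since all healing and decay rates in (4.1) equal one.

## 5. Extension to rates with finite range and precision

Theorem 4.6 does not estimate the size of the open set of rates. We now show that a quantitative exclusion principle survives. In this section, constants depend only on $\mathbf H$.

**Definition 5.1.** Let $L\ge2$. A coexisting equilibrium $z^*$ with rates $\lambda^*$ is *$L$-robust* if:

1. all entries of $\lambda^*$ and $z^*$ lie in $[1/L,L]$;
2. $z^*$ extends to a continuous family of coexisting equilibria with Hurwitz Jacobians over all rates whose entries differ from those of $\lambda^*$ by relative errors of at most $1/L$.

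Let $k_{\mathbf H}(L)$ be the largest number of viruses at an $L$-robust equilibrium, or zero if there is none.

**Lemma 5.2 (Stable segments).** *Let $p,q$ be real monic polynomials of equal degree, all of whose convex combinations are Hurwitz. If $|\arg\zeta|\le\pi/4$ and $0<|\zeta|\le\zeta_0$, then*
$$\Big|\frac{q(\zeta)}{p(\zeta)}\Big|\le9\Big(\frac{\zeta_0}{|\zeta|}\Big)^2\,\frac{q(\zeta_0)}{p(\zeta_0)} .$$

*Proof.* On the right half-plane, $q/p$ omits $(-\infty,0]$. Hence $F=\sqrt{q/p}$ maps this half-plane into itself. The Schwarz–Pick lemma gives $|F'|/|F|\le1/\operatorname{Re}\zeta$. Integrate from $\zeta_0$ to $|\zeta|$, and then along a circular arc, using $\int_0^{\pi/4}dt/\cos t<1$. ∎

**Theorem 5.3 (Quantitative exclusion).** *Let Assumptions 1–2 hold, and let $\mathbf H$ have a higher-order hyperedge. Then $k_{\mathbf H}(L)\le K\log^2L$ for all $L\ge2$.*

*Proof.* Consider an $L$-robust equilibrium. Since $\sum_\nu z_1^\nu<1$, we have $k\le L$. By the equilibrium equations, the numbers $s_i$, $\theta_e^\nu$ and $c_i^\nu$ ($i\le n$) lie in $[L^{-K},L^K]$.

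*Step 1: one positive eigenvalue per virus.* Put $M^\nu=\Delta^\nu(Q^\nu-I)$. This matrix is irreducible and Metzler. The vector $M^\nu\mathbf 1$ is nonnegative and has an entry of size at least $L^{-K}$. Let $x_\nu$ be the Perron eigenvalue of $M^\nu$ and $\ell$ its left Perron vector. The eigenvector equation along pairwise paths bounds all ratios $\ell_i/\ell_j$ by $L^K$. Therefore
$$x_\nu=\frac{\ell\cdot M^\nu\mathbf 1}{\ell\cdot\mathbf 1}\in[L^{-K_0},L^{K_0}]$$
for a fixed constant $K_0$.

For $t\in\mathbb R^n$, let $p_t$ be the characteristic polynomial of (3.2) with every $c_i^\mu$ replaced by $t_ic_i^\mu$. It is affine in each $t_i$, because changing $t_i$ is a rank-one perturbation. The function
$$f=p_{\mathbf 0}/p_{\mathbf 1}$$
is analytic in the right half-plane. It vanishes at $x_1,\dots,x_k$, counted with multiplicity.

*Step 2: an upper bound for $f$.* Let $\tau=1/(KL)$ with $K$ large. By Lemma 3.2, every $t\in[1,1+\tau]^n$ is realized by rates within the allowed errors and by an equilibrium that is continuous in $t$. This equilibrium belongs to the family in Definition 5.1, by connectedness of the cube and local uniqueness of nondegenerate equilibria. Thus $p_t$ is Hurwitz throughout the cube.

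These polynomials have degree at most $NL$ and roots of modulus at most $L^K$. At a suitable point $\zeta_0=L^{K'}\ge2L^{K_0}$, their ratios are therefore at most $2$. Apply Lemma 5.2 along at most $n$ edges of the cube. For every vertex $t$, we get $|p_t/p_{\mathbf 1}|\le L^K$ on
$$\Omega=\{\,|\arg\zeta|\le\pi/4,\ \ L^{-K_0}/2\le|\zeta|\le2L^{K_0}\}.$$
Affine extrapolation to $t_i=0$ costs a factor of at most $3/\tau$ in each variable. Hence $|f|\le L^K$ on $\Omega$.

*Step 3: counting zeros.* Fix $x\in[L^{-K_0},L^{K_0}]$, and let $I_x=[19x/20,\,21x/20]$. Some $\zeta_1\in I_x$ has distance at least $x/(40kN)$ from all $kN$ eigenvalues of the matrices $M^\nu$. By Cramer's rule, $|(\zeta_1-M^\nu)^{-1}|\le L^K$. Consequently
$$\frac1{|f(\zeta_1)|}=\Big|\det\Big(I_N+\sum_\nu\operatorname{diag}(c^\nu)(\zeta_1-M^\nu)^{-1}\Delta^\nu\Big)\Big|\le L^K .$$
The disc about $\zeta_1$ of radius $x/10$ contains $I_x$, and the disc of radius $2x/5$ lies in $\Omega$. By Jensen's formula, $f$ has at most $K\log L$ zeros in $I_x$. Since $K\log L$ such intervals cover $[L^{-K_0},L^{K_0}]$, we obtain $k\le K\log^2L$. ∎

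**Theorem 5.4 (Sharpness for local stability).** *If, in addition, $r(\mathbf H)\ge2$, then $k_{\mathbf H}(L)\ge K^{-1}\log^2L$ for all sufficiently large $L$.*

*Proof.* Using Lemma 3.2, we construct an $e^{K\sqrt k}$-robust equilibrium with viruses $0,1,\dots,k$. All healing rates, decay rates and resource levels equal one.

*Step 1: a resident with responses of both signs.* Take $P^1$ and $P:=P^2$ from case (b) of Theorem 4.6, and write $\pi=\pi^2$. The vectors $\hat I\pi^1$ and $\hat I\pi$ are independent. Give virus $0$ the data $c^0=\hat I\mathbf 1$ and, provisionally, $Q^0=P^1$. Put
$$B=I-Q^0+\hat I,\qquad \gamma^\top=\pi^\top(I-\hat IB^{-1}).$$
The matrix $-B$ is Hurwitz by irreducible diagonal dominance. Since $B\mathbf 1=\hat I\mathbf 1$, we have $\gamma\cdot\hat I\mathbf 1=0$.

If $\hat I\gamma=0$, then $\gamma^\top(I-P^1)=\gamma^\top B=\pi^\top(I-P^1)$. This makes $\pi-\gamma$ a multiple of $\pi^1$, contrary to independence. So $\hat I\gamma$ has entries of both signs.

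Perturb $\theta^0$ to be positive on all hyperedges, preserving these signs and the Hurwitz property. There are then vectors $c^\pm$, positive on populations and zero on resources, with $\gamma\cdot c^\pm=\pm1$.

*Step 2: the reduced matrix.* For $1\le\nu\le k$, put $x_\nu=e^{-\nu/\sqrt k}$, and define $\rho_\nu$ by
$$1+\sum_\nu\frac{\rho_\nu}{\zeta-x_\nu}=\prod_\nu\frac{\zeta+x_\nu}{\zeta-x_\nu}.\tag{5.1}$$
Then
$$2x_k\le|\rho_\nu|=2x_\nu\prod_{\mu\ne\nu}\coth\frac{|\nu-\mu|}{2\sqrt k}\le2\exp\Big(2\sqrt k\int_0^\infty\log\coth\frac t2\,dt\Big)\le e^{K\sqrt k}.$$
The matrix $A=\operatorname{diag}(x)-\mathbf 1\rho^\top$ has eigenvalues $-x_\nu$. The function (5.1) has modulus one on the imaginary axis. The Sherman–Morrison formula and the maximum principle therefore give
$$|(\zeta-A)^{-1}|\le x_k^{-1}+x_k^{-2}\sum_\nu|\rho_\nu|\le\Lambda:=e^{K\sqrt k}\qquad(\operatorname{Re}\zeta\ge0).$$

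*Step 3: realization.* Let $\theta^P$ be the purely pairwise weights that give $P$, and put $b=\pi\cdot(Q^0-P)\mathbf 1>0$. For small $\eta>0$, set
$$\theta^\nu=\theta^P+\frac{\eta x_\nu}{b}(\theta^0-\theta^P),\qquad c^\nu=\eta|\rho_\nu|\,c^{\operatorname{sign}\rho_\nu}.$$
Then $J=J_0+\eta J_1$, where $|J_1|\le\Lambda$ after enlarging $K$, and
$$(J_0u)^0=-Bu^0,\qquad (J_0u)^\nu=(P-I)u^\nu-\hat Iu^0 .$$
Define
$$Vy=(0,y_1\mathbf 1,\dots,y_k\mathbf 1),\qquad (Wu)_\nu=\pi\cdot(u^\nu-\hat IB^{-1}u^0).$$
Direct substitution gives $J_0V=0$, $WJ_0=0$, $WV=I$ and $WJ_1V=A$.

On $\ker W$, the resolvent of $J_0$ is bounded for $\operatorname{Re}\zeta\ge0$, uniformly in $k$. Indeed, $u^0$ is controlled by $(\zeta+B)^{-1}$, and $\pi\cdot u^\nu$ is then determined by $Wu=0$. The rest of $u^\nu$ is controlled by the resolvent of $P-I$ on $\pi^\perp$.

Suppose that $(\zeta-J)u=f$ with $\operatorname{Re}\zeta\ge0$, and write $u=Vy+q$ with $Wq=0$. Applying $W$ and $I-VW$ gives
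$$|y|\le K\frac\Lambda\eta\big(|f|+\eta\Lambda|q|\big),\qquad |q|\le K\big(|f|+\eta\Lambda|u|\big).$$
Choose $\eta=1/(K'\Lambda^3)$ with $K'$ large. Then $|u|\le\kappa|f|$, where $\kappa=K\Lambda^4$. Thus $J$ is Hurwitz, and its resolvent is bounded by $\kappa$ on the closed right half-plane.

*Step 4: robustness.* All rates and levels supplied by Lemma 3.2 lie in $[\Lambda^{-K},\Lambda^K]$. Use relative deviations $u$ for the state and $\xi$ for the rates. Since $\sum_\mu c_i^\mu\le K$, the vector field $\mathcal F(u,\xi)$ has first and second derivatives bounded by $K$ for $|u|,|\xi|\le1$.

For suitable constants $K_1,K_2$ and $|\xi|\le1/(K_2\kappa^2)$, the map $u\mapsto u-J^{-1}\mathcal F(u,\xi)$ is a contraction of the ball $|u|\le1/(K_1\kappa)$. Its fixed points form a continuous family of coexisting equilibria. Their Jacobians differ from $J$ by at most $1/(2\kappa)$, so they are Hurwitz. The equilibrium is therefore $e^{K\sqrt k}$-robust. ∎

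## 6. Examples

### 6.1. Two populations and one resource

Let populations $1$ and $2$ be in mutual contact, and let population $1$ use and contaminate a resource $3$. The two cycles have population sets $\{1,2\}$ and $\{1\}$. Hence $r(\mathbf H)=2$, and the largest number of globally coexisting viruses is two.

Now add one hyperedge, through which population $1$ and the resource jointly influence population $2$. By Theorem 4.6, any number of viruses can coexist globally. System (4.1) becomes
$$\begin{aligned}
\dot v_1^\nu&=-v_1^\nu+\frac{s_1}{s_1^*}\,\frac{v_2^\nu+(1+\nu)v_3^\nu}{2+\nu},\\
\dot v_2^\nu&=-v_2^\nu+\frac{s_2}{s_2^*}\big[(1-\varepsilon_\nu a_\nu)v_1^\nu+\varepsilon_\nu v_1^\nu v_3^\nu\big],\\
\dot v_3^\nu&=-v_3^\nu+v_1^\nu,
\end{aligned}$$
where $s_1=1-\sum_\mu(1+(-1/2)^\mu)v_1^\mu$ and $s_2=1-\sum_\mu v_2^\mu$.

The mechanism can be seen for $k=3$. At stage $0$,
$$[8m_\nu\Gamma_{\nu\mu}]=\begin{bmatrix}20&38&29\\24&48&36\\28&58&43\end{bmatrix},\qquad\text{with Schur complement}\qquad\frac65\begin{bmatrix}2&1\\4&2\end{bmatrix}.$$
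The complement is positive but singular, so there is no third positive pivot. The minor belonging to viruses $2$ and $3$ is $-24$. Higher-order reinforcement of virus $1$ weakens its self-competition. Lowering the first entry by a small $t>0$ makes the determinant $24t>0$, which supplies the missing pivot.

### 6.2. Undirected contacts

Let the pairwise graph be undirected and connected, with $n\ge2$. If it has a resource or a loop, or if $n\ge3$, then some cycle misses a population. Any higher-order hyperedge therefore allows any number of viruses to coexist globally.

Without resources, loops or higher-order hyperedges, the largest number is $n-1$ for a bipartite graph and $n$ otherwise. This is the rank of the unsigned incidence matrix, whose columns span the indicator vectors of all cycles.

## 7. Conclusion and future works

Under Assumptions 1–2 and with virus-specific rates, we have determined how many viruses can coexist globally on each hypergraph. The answer is the cycle rank when all interactions are pairwise or when that rank is one. In every other case there is no bound. Group reinforcement, which destabilizes each virus separately, can thus make coexistence the only outcome once all viruses are present. The price is range and precision: $k$ viruses require $L\ge\exp(\sqrt k/K)$.

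Several questions remain. Theorem 5.4 gives only local stability, and we do not know the optimal dependence on $L$ for global coexistence. It would also be interesting to classify global coexistence when all viruses share the same hyperedge weights and differ only in a few scalar rates. Finally, our equilibria contain very rare viruses, so their lifetime in finite stochastic populations needs a separate analysis.
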